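\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Bounded-Degree Graphs with a Chernoff Bound\\ in Every Banach Space of Type 2}
\author{Claude}
\date{Autonomous unpublished manuscript}
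\maketitle

\begin{abstract}
Let $\{Y_i\}$ be the stationary random walk on a regular graph, and let $f_1,\ldots,f_n$ be mean-zero functions from its vertices to the unit ball of a Banach space $X$.
We construct a single family of constant-degree multigraphs, of every size up to a constant factor, on which
$\Pr[\|f_1(Y_1)+\cdots+f_n(Y_n)\|\geq u\sqrt n]\leq 2\exp(-cu^2)$
whenever $X$ has Rademacher type $2$.
The constant $c$ depends only on the type $2$ constant of $X$.
These walks therefore satisfy a dimension-free Chernoff bound in exactly the same Banach spaces as independent samples do, and $n$ samples from an $N$-point set can be drawn with such a bound using $\log_2N+O(n)$ random bits.
For $1<p\leq2$, the same walks satisfy the type $p$ moment inequality in every space of type $p$.
The graphs are arithmetic. The proof combines Lafforgue's Banach property (T) with a decomposition into bridges, and does not need the norm to be smooth.
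\end{abstract}

\section{Introduction}

The Chernoff bound says that a sum of $n$ independent, bounded, mean-zero scalars exceeds $u\sqrt n$ in absolute value with probability at most $2\exp(-cu^2)$.
For $d\times d$ matrices under the operator norm, the same holds with an extra factor of $d$~\cite{AW02,T12}.
Naor~\cite{N12} proved the dimension-free bound $\exp(s+2-cu^2)$, even for martingales, in Banach spaces whose modulus of uniform smoothness is at most $s\tau^2$.
For independent summands smoothness is more than one needs, and the relevant notion is the following.

\begin{definition}
Let $1<p\leq2$. The type $p$ constant $T_p(X)$ of a Banach space $X$ is the least $T$ such that
\[
\Big(\E\Big\|\sum_i\eps_ix_i\Big\|^2\Big)^{1/2}\leq T\Big(\sum_i\|x_i\|^p\Big)^{1/p}
\]
for all finite sequences $x_i\in X$, where the $\eps_i$ are independent uniform signs. The space has type $p$ if $T_p(X)<\infty$.
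\end{definition}

Symmetrization~\cite{HP76} and the bounded differences inequality~\cite{M89} give the classical estimate below.

\begin{theorem}\label{thm:ind}
If $\xi_1,\ldots,\xi_n$ are independent random vectors in the unit ball of $X$, then for $u\geq0$,
\[
\Pr\Big[\Big\|\sum_{i=1}^n(\xi_i-\E\xi_i)\Big\|\geq(2T_2(X)+u)\sqrt n\Big]\leq\exp(-u^2/2).
\]
\end{theorem}

Conversely, if random signed sums of $n$ unit vectors always have expected norm $O(\sqrt n)$, then $X$ has type $2$ (see~\cite{J78}).
So the spaces of type $2$ are exactly those in which independent samples obey a Chernoff bound.

\medskip

Drawing $n$ independent samples from $[N]$ takes $n\log_2N$ random bits.
Gillman~\cite{G98} showed that the scalar Chernoff bound also holds along a random walk on an expander, which takes only $\log_2N+O(n)$ bits when the degree is constant.
Garg, Lee, Song and Srivastava~\cite{GLSS18} proved the matrix version. They also gave a martingale approximation for arbitrary norms, with a loss depending on the Euclidean size of the function.
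Naor, Rao and Regev~\cite{NRR20} obtained dimension-free bounds in $L_p$ for $2\leq p<\infty$, and asked what a Banach space must satisfy for such bounds to hold. Their Remark~5 also announces related work of Naor, which we have not seen.
Xun and Zuckerman~\cite[Section~1.3]{XZ25} raise the construction of samplers for general normed spaces.

Our starting point is the work of Rao~\cite{R25}, who used generic chaining to treat every $k$-dimensional normed space.
For a reversible chain with absolute spectral gap $1-\lambda$, he bounded the expected norm of the sum by $Ck/(1-\lambda)+CL/\sqrt{1-\lambda}$, where $L$ is the expected norm of the corresponding Gaussian sum.
With the gap and the type constant fixed, this is $O(\sqrt n)$ once $n\geq k^2$.
He asked whether the term involving $k$ can be removed.

A recent construction of Cheng and Wang shows that a spectral gap is not enough for this.
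Their Proposition~4.6 in~\cite{CW26} maps expanders of large girth into balls of fixed radius in spaces with bounded type $2$ constant, so that edges become arbitrarily short while typical pairs of vertices stay far apart.
For such a map, centered, the sum along $n$ steps has expected norm of order $n$.
The question that matters for derandomization is therefore whether \emph{some} constant-degree graphs work in every space where independent samples work.
We show that they do.

Graphs in this paper may have loops and multiple edges. The parameter $\lambda$ is the norm of the transition matrix on mean-zero scalar functions.

\begin{theorem}\label{thm:main}
There are universal constants $D$, $C_0$ and $\lambda_0<1$, and for each $N\geq1$ a $D$-regular graph $G_N$ on a vertex set $V$, with $N\leq|V|\leq C_0N$ and $\lambda\leq\lambda_0$, that have the following property.

Let $\{Y_i\}$ be the stationary random walk on $G_N$.
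Let $1<p\leq2$, let $X$ be a Banach space with $T_p(X)\leq T$, and let $f_1,\ldots,f_n:V\to X$ have mean $0$. Then
\[
\Big(\E\big\|f_1(Y_1)+\cdots+f_n(Y_n)\big\|^2\Big)^{1/2}
\leq C(p,T)\Big(\sum_{i=1}^n\big(\E\|f_i(Y_i)\|^2\big)^{p/2}\Big)^{1/p},
\]
where $C(p,T)$ depends only on $p$ and $T$.
\end{theorem}

For $p=2$ we obtain the Chernoff bound.

\begin{theorem}\label{thm:tail}
In the setting of Theorem~\ref{thm:main}, suppose that $p=2$ and that $\|f_i(v)\|\leq1$ for all $i$ and $v$.
There is $c(T)>0$, depending only on $T$, such that for all $u\geq0$,
\[
\Pr\big[\|f_1(Y_1)+\cdots+f_n(Y_n)\|\geq u\sqrt n\big]\leq2\exp(-c(T)u^2).
\]
\end{theorem}

The graphs do not depend on $X$, and no relation between $n$, $N$ and $\dim X$ is assumed.
In both theorems the type assumption is necessary (Section~\ref{sec:converse}).
Unlike Rao's theorem, they concern particular graphs, and they measure the sum by the type constant rather than by $L$.

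The closest earlier constructions are the super-expanders of Lafforgue~\cite{L09} and of Mendel and Naor~\cite{MN14}, which satisfy vector-valued Poincar\'e inequalities.
If $X$ has an equivalent $p$-uniformly smooth norm, the inequality of Theorem~\ref{thm:main} for lazy walks on super-expanders follows from Gordin's martingale approximation~\cite{G69}. We do not regard that case as new.
The martingale inequality used there is equivalent to the existence of such a norm~\cite{P75}, whereas a space of type $2$ need not even be reflexive~\cite{J78}.

To use type alone we need conditionally independent summands, and we get them by conditioning on the future as well as the past.
This works if the middle of a walk remains well mixed when both endpoints are known.
On a locally tree-like graph the two endpoints nearly determine the middle.
Our graphs instead have many commuting directions, each of them expanding, so that there are many very different ways to join the same endpoints.
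A Galois automorphism permutes the directions, which keeps the degree bounded while their number tends to infinity.
The use of automorphisms to save generators is familiar from semidirect product constructions of expanders~\cite{ALW01}.

\subsection{Vector-valued sampling}

We record two consequences for sampling.

\paragraph*{One sampler for all spaces of type 2:}
The randomness cost is the same as in Gillman's scalar theorem.

\begin{corollary}\label{cor:bits}
For all $N$ and $n$, one can generate $U_1,\ldots,U_n\in[N]$ from $\log_2N+O(n)$ uniform bits, with a universal implied constant, so that the following holds.
If $T_2(X)\leq T$ and $f_1,\ldots,f_n$ map $[N]$ into the unit ball of $X$ with mean $0$ under the uniform measure, then for all $u\geq0$,
\[
\Pr\big[\|f_1(U_1)+\cdots+f_n(U_n)\|\geq u\sqrt n\big]\leq4\exp(-c'(T)u^2),
\]
where $c'(T)>0$ depends only on $T$.
\end{corollary}

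\paragraph*{Universal constants:}
If a bound on $T_2(X)$ is known in advance, sampling every $t$-th step gives the leading term of Theorem~\ref{thm:ind} and a tail that does not depend on $X$.

\begin{theorem}\label{thm:sharp}
In the setting of Theorem~\ref{thm:tail}, there is $t_0(T)$ such that for all integers $t\geq t_0(T)$ and all $u\geq0$,
\[
\Pr\big[\|f_1(Y_t)+f_2(Y_{2t})+\cdots+f_n(Y_{nt})\|\geq(2T+u)\sqrt n\big]\leq5\exp(-cu^2),
\]
where $c>0$ is universal.
\end{theorem}

The spaces in Naor's theorem have $T_2(X)=O(\sqrt s)$. So his bound holds, up to universal constants, for walks on graphs whose degree depends only on $s$.

\subsection{Future work}

We have not estimated how $C(p,T)$, $c(T)$ and $t_0(T)$ depend on $T$, and we make no claim about the time needed to compute a step of the walk.
A combinatorial construction with efficiently computable neighbors would be useful.
We also do not know whether a single constant-degree family can achieve $C(2,T)=O(T)$.

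\section{Preliminaries}

For a random vector $\xi$ we write $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$, and we use the same notation for functions on a probability space.
The functions in our theorems take finitely many values, so we may assume that $X$ is real and finite-dimensional.

Stationary Markov chains are indexed by $\Z$. For a chain with transition matrix $A$ and stationary measure $\mu$, let $E_\mu$ be the operator that replaces a function by its mean, and let $\lambda=\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)}$.
Intervals are sets of consecutive integers, and $S_I=\sum_{i\in I}f_i(Y_i)$.

If $T_p(X)\leq T$ and the random vectors $\xi_a$ are conditionally independent given a $\sigma$-algebra $\cF$, then
\begin{equation}\label{eq:type}
\Big\|\sum_a\big(\xi_a-\E[\xi_a\mid\cF]\big)\Big\|_2
\leq2\Big\|\sum_a\eps_a\xi_a\Big\|_2
\leq2T\Big(\sum_a\|\xi_a\|_2^p\Big)^{1/p}.
\end{equation}
The first step is conditional symmetrization. The second is the definition of type followed by the triangle inequality in $L_{2/p}$.

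We also need an estimate familiar from proofs of the zero--two law~\cite{F76}. If $\theta$ has norm at most $1$ in a unital Banach algebra, then expanding and summing the absolute values of the coefficients gives
\begin{equation}\label{eq:binom}
\Big\|\Big(\frac{1+\theta}2\Big)^m(1-\theta)\Big\|\leq2\max_a\binom ma2^{-m}\leq\frac2{\sqrt{m+1}}.
\end{equation}

\subsection{Banach property (T)}

Let $H=SL_3(\Q_2)$ and $U=SL_3(\Z_2)$, where $\Q_2$ and $\Z_2$ are the $2$-adic numbers and integers. Put
\[
\Sigma=\{h\in H: 2h\text{ and }2h^{-1}\text{ have entries in }\Z_2\}.
\]
This set is compact, open, symmetric and $U$-bi-invariant, and it contains $U$.
It generates $H$, since it contains the elementary matrices with off-diagonal entry in $\frac12\Z_2$, and their iterated commutators give all elementary matrices.
Let $\nu$ be Haar measure restricted to $\Sigma$ and normalized to have mass $1$. It is symmetric because $H$ is unimodular.

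The next statement is the special case of Lafforgue's theorem that we need. See also Theorem~2.2 and the remark after Definition~1.4 in~\cite{L14}. The version for real spaces follows by complexification.

\begin{theorem}[Theorem 4.1 in~\cite{L09}]\label{thm:laf}
For all $1<p\leq2$, $T\geq1$ and $\eps>0$, there is a continuous, compactly supported $\varphi:H\to\R$ of integral $1$ with the following property.
If $\pi$ is a strongly continuous isometric representation of $H$, without nonzero invariant vectors, on a Banach space with type $p$ constant at most $T$, then $\|\int\varphi(h)\pi(h)\,dh\|\leq\eps$.
\end{theorem}

\begin{corollary}\label{cor:laf}
There is $\ell_0=\ell_0(p,T,\eps)\geq1$ such that $\|\pi(\nu)^\ell\|\leq\eps$ for every such $\pi$ and every $\ell\geq\ell_0$.
\end{corollary}

\begin{proof}
The finite $U$-bi-invariant measures form a Banach algebra under convolution, with the total variation norm $\|\cdot\|_1$. Its unit is the Haar probability measure $e$ of $U$.
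It is commutative, since transposition reverses products and preserves every double coset.
Take $\varphi$ from Theorem~\ref{thm:laf} for $\eps/2$.
Then $e*\varphi*e$ is a finite sum $\sum_ac_a\nu_a$, where the $\nu_a$ are uniform probability measures on double cosets and $\sum_ac_a=1$. Hence
\[
\|\pi(\nu)^\ell\|\leq\frac\eps2+\sum_a|c_a|\,\|\nu^{*\ell}*(e-\nu_a)\|_1.
\]
Each term of the sum is nonincreasing in $\ell$ and independent of $\pi$, so it suffices to show that it tends to $0$ along a subsequence.
The sets $\Sigma^s$ increase to $H$. Thus for some $s$ and $\delta>0$ we have $\nu^{*s}=\delta(e+\nu_a)/2+(1-\delta)\nu'$, with $\nu'$ a bi-invariant probability measure.
The binomial theorem and~\eqref{eq:binom} give
\[
\|\nu^{*sm}*(e-\nu_a)\|_1\leq2\,\E\big[(1+\mathrm{Bin}(m,\delta))^{-1/2}\big]\longrightarrow0
\qquad(m\to\infty).\qedhere
\]
\end{proof}

\subsection{Arithmetic lattices}

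Index the factors of $H^k$ by $\Z/k\Z$. For $h\in H$, let $h^{(j)}\in H^k$ equal $h$ in coordinate $j$ and the identity elsewhere, and let $H^{(j)}$ be the $j$-th factor.
Let $\sigma$ be the cyclic shift, $(\sigma g)_j=g_{j+1}$.

\begin{lemma}\label{lem:lattice}
Let $k$ be a power of $3$. There are torsion-free cocompact lattices $\Gamma_0\supset\Gamma_1\supset\cdots$ in $H^k$, each of index $3$ in the preceding one, such that $\sigma(\Gamma_a)=\Gamma_a$ and $H^{(j)}\Gamma_a$ is dense in $H^k$ for all $a$ and $j$.
\end{lemma}

\begin{proof}
By the Chebotarev density theorem, some prime $q>3$ splits completely in the splitting field of $x^k-2$.
Then $q\equiv1\pmod k$ and $2$ is a $k$-th power modulo $q$.
The subfield $\mathbb K$ of degree $k$ of the $q$-th cyclotomic field is cyclic over $\Q$, and $2$ splits completely in it. It is totally real because $k$ is odd.
Let $\mathbb L=\mathbb K(\sqrt{-7})$, and let $\tau$ generate the Galois group of $\mathbb L$ over $\Q(\sqrt{-7})$.
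Since $-7$ is a square in $\Q_2$, there is an embedding $\iota:\mathbb L\to\Q_2$.

Consider the special unitary group of the standard Hermitian form on $\mathbb L^3$.
It is a simply connected, absolutely almost simple algebraic group over $\mathbb K$. It is compact at every real place, and it is isomorphic to $H$ at each of the $k$ places above $2$.
With $R=\mathcal O_{\mathbb K}[\frac12,\sqrt{-7}]$, define for $m\geq1$
\[
\Lambda_m=\{g\in SL_3(R): g^*g=\Id,\ g\equiv\Id\bmod3^mR\}.
\]
Embed $\Lambda_m$ in $H^k$ by $g\mapsto(\iota\tau^jg)_j$. Under this embedding $\tau$ acts as $\sigma$, so $\Lambda_m$ is $\sigma$-invariant.

We use two standard theorems~\cite[Section~5.4 and Theorem~7.12]{PR94}.
First, an $S$-arithmetic subgroup of an anisotropic semisimple group is a cocompact lattice in the product of the local groups at $S$. After dropping the compact real factors, $\Lambda_m$ is therefore a cocompact lattice in $H^k$.
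Second, by strong approximation, the rational points of a simply connected almost simple group are dense in its adelic points away from any one place at which it is noncompact.
So the projection of $\Lambda_m$ that omits coordinate $j$ is dense, which says that $H^{(j)}\Lambda_m$ is dense.

The ring $R$ is free of rank $2k$ over $\Z[\frac12]$. Thus $\Lambda_1$ embeds in the kernel of $GL_{6k}(\Z_3)\to GL_{6k}(\mathbb F_3)$, which is torsion-free.
The map $g\mapsto3^{-m}(g-\Id)$ embeds $\Lambda_m/\Lambda_{m+1}$ in the additive group of matrices over $R/3R$, so this quotient is a finite-dimensional $\mathbb F_3$-vector space.
On it we have $(\sigma-1)^k=\sigma^k-1=0$, so it has a complete flag of $\sigma$-invariant subspaces.
Refining the chain $(\Lambda_m)$ by these flags gives the $\Gamma_a$. The refined chain is infinite because $\Lambda_1$ is infinite and $\bigcap_m\Lambda_m$ is trivial.
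\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:tail}}

We first reduce Theorem~\ref{thm:main} to an estimate on bridges. We then construct the graphs and prove that estimate. The passage to tail bounds comes last, and uses only the spectral gap.

\subsection{Decomposing a sum into bridges}

In this subsection $\{Y_i\}$ is any stationary Markov chain on a finite set.

\begin{definition}
For an integer $\ell\geq1$, let $\beta(\ell)$ be the least constant such that all mean-zero $X$-valued functions $f_1,\ldots,f_\ell$ satisfy
\[
\Big\|\E\Big[\sum_{i=1}^\ell f_i(Y_i)\ \Big|\ Y_{-\ell},Y_{2\ell}\Big]\Big\|_2\leq\beta(\ell)\Big(\sum_{i=1}^\ell\|f_i\|_2^2\Big)^{1/2}.
\]
By convention, $\beta(1/2)=1$.
\end{definition}

Fix mean-zero functions $f_1,\ldots,f_n$, and set $f_i=0$ for all other $i\in\Z$.
For a dyadic interval $I=(b\ell,(b+1)\ell]$ with $\ell=2^j$, put $\hat I=[(b-1)\ell,(b+2)\ell]$.
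Let $\cG_I$ be generated by the $Y_t$ with $t\leq(b-1)\ell$ or $t\geq(b+2)\ell$, and define
\[
R_I=\E[S_I\mid\cG_I],\qquad R^{(j)}=\sum_{|I|=2^j}R_I\quad(j\geq0),\qquad R^{(-1)}=S_{[n]}.
\]
By the Markov property, $R_I$ depends only on the states at the two endpoints of $\hat I$.

\begin{lemma}\label{lem:bridge}
If $T_p(X)\leq T$, then for every $j\geq-1$,
\[
\|R^{(j)}\|_2\leq12\,T\Big(\sum_{m\geq j}\beta(2^m)\Big)\Big(\sum_{i=1}^n\|f_i\|_2^p\Big)^{1/p}.
\]
\end{lemma}

\begin{proof}
We may assume that the series converges. Let $a=(\sum_i\|f_i\|_2^p)^{1/p}$ and fix $m\geq0$.
For a dyadic interval $I$ of length $2^m$, let $\xi_I=S_I$ if $m=0$. Otherwise let $\xi_I=R_{I'}+R_{I''}$, where $I'$ and $I''$ are the halves of $I$.
The enlargements of both halves lie in $\hat I$. Hence $\xi_I$ is a function of $(Y_t)_{t\in\hat I}$, and $\E[\xi_I\mid\cG_I]=R_I$. Using also $p\leq2$, we have
\[
R^{(m-1)}-R^{(m)}=\sum_{|I|=2^m}\big(\xi_I-\E[\xi_I\mid\cG_I]\big),
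\qquad
\|\xi_I\|_2\leq2\beta(2^{m-1})\Big(\sum_{i\in I}\|f_i\|_2^p\Big)^{1/p}.
\]
Sort the intervals into three classes according to $b$ modulo $3$.
Within a class, the $\hat I$ overlap only at endpoints.
Given the states at all those endpoints, the $\xi_I$ of the class are independent with means $R_I$.
Applying~\eqref{eq:type} to each class gives $\|R^{(m-1)}-R^{(m)}\|_2\leq12T\beta(2^{m-1})a$.
When $2^m\geq n$, only one interval contributes to $R^{(m)}$, so $\|R^{(m)}\|_2\leq\beta(2^m)a\to0$. Now sum over $m>j$.
\end{proof}

\subsection{The graphs}

Let $\Gamma\subset H^k$ be one of the lattices of Lemma~\ref{lem:lattice}, and give $\cZ=H^k/\Gamma$ its invariant probability measure.
Both $H^k$ and $\sigma$ act on $\cZ$ by measure-preserving bijections, and as maps of $\cZ$,
\begin{equation}\label{eq:conj}
\sigma^{-j}h^{(0)}\sigma^j=h^{(j)}.
\end{equation}

Each factor $H^{(j)}$ acts ergodically. Indeed, an invariant function in $L_2$ lifts to a locally integrable function on $H^k$. Since $H^{(j)}$ is normal, the lift is right-invariant under the dense subgroup $H^{(j)}\Gamma$, and so it is constant.
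Moreover $T_p(L_2(\cZ;X))\leq T_p(X)$, by the triangle inequality in $L_{2/p}$.
Corollary~\ref{cor:laf} therefore applies to the operators $\Pi_jf(z)=\int f(h^{(j)}z)\,d\nu(h)$. If $T_p(X)\leq T$, it gives
\begin{equation}\label{eq:gap}
\|\Pi_j^\ell f\|_2\leq\eps\|f\|_2
\qquad\text{for all mean-zero }f\in L_2(\cZ;X)\text{ and all }\ell\geq\ell_0(p,T,\eps).
\end{equation}

The vertex set is $V=U^k\backslash\cZ$. It is finite because $\cZ$ is compact and $U^k$ is open.
The stabilizers in $U^k$ are finite subgroups of conjugates of $\Gamma$, hence trivial.
So all orbits have the same measure, and $|V|$ is proportional to the covolume of $\Gamma$.
We identify functions on $V$ with $U^k$-invariant functions on $\cZ$.

As $\nu$ is $U$-bi-invariant, $\Pi_0$ preserves these functions and restricts to a stochastic matrix $B$ on $V$.
This matrix is symmetric because $\nu$ is. Its entries are multiples of $1/D_0$, where $D_0$ is the number of cosets $Uh$ in $\Sigma$.
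The shift $\sigma$ induces a permutation matrix $P$ on $V$. Set
\[
A=\tfrac14\big(\Id+B+P+P^{-1}\big),\qquad D=4D_0.
\]
Then $DA$ is the adjacency matrix of a $D$-regular graph.
By~\eqref{eq:gap} with $X=\R$ and $\eps=1/2$, the norm of $B$ on mean-zero functions is at most $2^{-1/\ell_0(2,1,1/2)}$. Hence $\lambda\leq\lambda_0$ for a universal $\lambda_0<1$.

For each $k$ we have obtained graphs with $N_k,3N_k,9N_k,\ldots$ vertices, for some $N_k$.
Given $N\geq N_1$, let $k(N)$ be the largest power of $3$ with $k\leq N$ and $N_k\leq N$.
Let $G_N$ be the graph for $k=k(N)$ with $N\leq|V|<3N$. For $N<N_1$, put $G_N=G_{N_1}$.
Note that $k(N)\to\infty$ as $N\to\infty$.

By Lemma~\ref{lem:bridge} with $j=-1$, Theorem~\ref{thm:main} follows from the next proposition.

\begin{proposition}\label{prop:beta}
If $T_p(X)\leq T$, then the walk on $G_N$ satisfies $\beta(\ell)\leq C\ell^{-1/8}$ for all $N$ and $\ell$, where $C$ depends only on $p$ and $T$.
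\end{proposition}

In the next two subsections, $C$ denotes constants that depend only on $p$ and $T$.

\subsection{Averaging over commuting directions}

Let $z$ be uniform in $\cZ$. Independently, let $\bh=(h_{j,s})$, for $j\in\Z/k\Z$ and $s\geq1$, be independent samples from $\nu$.
We think of $h_{j,1},h_{j,2},\ldots$ as a stack of moves waiting to be made in direction $j$.
On the space of square-integrable $X$-valued functions of $(z,\bh)$, define
\[
(\theta_jF)(z,\bh)=F\big(h_{j,1}^{(j)}z,\ \bh\text{ with the first element of stack }j\text{ removed}\big).
\]
The $\theta_j$ are commuting isometries.
Let $\cB_\ell$ be the subspace of functions that depend only on $z$ and the first $\ell$ elements of each stack, and that have mean $0$ in $z$ for almost every $\bh$.
These subspaces increase with $\ell$, and $\theta_j\cB_\ell\subseteq\cB_{\ell+1}$.

\begin{lemma}\label{lem:key}
There is $k_0=k_0(p,T)$ with the following property. Suppose $T_p(X)\leq T$, let $K\subseteq\Z/k\Z$ have $k_0$ elements, and let $Q=\prod_{j\in K}\frac{\Id+\theta_j}2$. Then
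\[
\|Q^mF\|_2\leq C(m+1)^{-24}\|F\|_2\qquad\text{for all }F\in\cB_0\text{ and }m\geq0.
\]
\end{lemma}

\begin{proof}
Let $r=48$ and $\rho=\frac12(4r+2)^{-r}$.
Choose $k_0$ so that $2Tk_0^{1/p-1}\leq\rho/2$, and let $\ell_0=\ell_0(p,T,\rho/2)$.
Consider the contractions
\[
M_\ell=\frac1{k_0}\sum_{j\in K}\theta_j^{2\ell}.
\]
We claim that
\begin{equation}\label{eq:contract}
\|M_\ell F\|_2\leq\rho\|F\|_2\qquad\text{for }\ell\geq\ell_0\text{ and }F\in\cB_\ell.
\end{equation}

Let $\cF$ be generated by $z$ and the first $\ell$ elements of every stack.
Given $\cF$, the vector $\theta_j^{2\ell}F$ depends only on $h_{j,\ell+1},\ldots,h_{j,3\ell}$. So these vectors are conditionally independent as $j$ ranges over $K$.
To bound their conditional means, let $z'=(h_{j,\ell}\cdots h_{j,1})^{(j)}z$, and let $\bh'$ be $\bh$ with the first $2\ell$ elements of stack $j$ removed.
Averaging $\theta_j^{2\ell}F$ over $h_{j,\ell+1},\ldots,h_{j,2\ell}$ alone gives
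\[
\big(\Pi_j^\ell F(\cdot,\bh')\big)(z').
\]
The pair $(z',\bh')$ has the same law as $(z,\bh)$, so by~\eqref{eq:gap} this random vector has $L_2$ norm at most $\frac\rho2\|F\|_2$.
Further averaging does not increase the norm, and thus $\|\E[\theta_j^{2\ell}F\mid\cF]\|_2\leq\frac\rho2\|F\|_2$.
Now~\eqref{eq:type} gives $\|M_\ell F\|_2\leq(2Tk_0^{1/p-1}+\rho/2)\|F\|_2$, which proves~\eqref{eq:contract}.

We apply the claim at a geometric sequence of scales. Let $\ell_s=(2r+1)^s\ell_0$, and for $F\in\cB_0$ define
\[
F_0=F,\qquad F_{s+1}=F_s-(\Id-M_{\ell_s})^rF_s=\sum_{a=1}^r(-1)^{a+1}\binom raM_{\ell_s}^aF_s.
\]
By induction $F_s\in\cB_{\ell_s}$. Each term of the last sum contains at least one factor $M_{\ell_s}$, so~\eqref{eq:contract} gives $\|F_s\|_2\leq(2^r\rho)^s\|F\|_2$.
In particular $F_s\to0$, and
\[
F=\sum_{s\geq0}(\Id-M_{\ell_s})^rF_s.
\]
Write $\Id-\theta_j^{2\ell}=(\Id-\theta_j)(\Id+\theta_j+\cdots+\theta_j^{2\ell-1})$. Then~\eqref{eq:binom} shows that $Q^m(\Id-M_\ell)$ has operator norm at most $4\ell/\sqrt{m+1}$.
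All these operators commute, so
\[
\|Q^{rm}F\|_2\leq\sum_{s\geq0}\Big(\frac{4\ell_s}{\sqrt{m+1}}\Big)^r(2^r\rho)^s\|F\|_2
=\frac{2(4\ell_0)^r}{(m+1)^{24}}\|F\|_2.
\]
Since $Q$ is a contraction, the bound extends to exponents not divisible by $r$, with a larger constant.
\end{proof}

\subsection{Bounding the bridges}

\begin{proof}[Proof of Proposition~\ref{prop:beta}]
On a fixed graph with $\lambda<1$, the conditional law of $Y_i$ given $Y_{-\ell}=x$ and $Y_{2\ell}=y$ is
\[
v\mapsto A^{\ell+i}(x,v)A^{2\ell-i}(v,y)/A^{3\ell}(x,y).
\]
This converges to the uniform law exponentially fast in $\ell$, uniformly in $x$, $y$ and $1\leq i\leq\ell$.
So on that graph $\beta(\ell)$ decays exponentially, with constants independent of $X$.
This takes care of the finitely many $G_N$ with $k<k_0$. From now on we assume $k\geq k_0$.

\paragraph*{Lifting the walk.}
Let $(s_t)_{t\in\Z}$ be independent random maps of $\cZ$, chosen as follows.
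With probability $1/4$ each, $s_t$ is $\sigma$ or $\sigma^{-1}$.
With probability $1/2$, time $t$ is a \emph{pause}, and we toss a fair coin. On tails $s_t$ is the identity, and on heads $s_t=h^{(0)}$ for a fresh sample $h$ from $\nu$.
Let $Z_0$ be uniform and independent of these choices, and define $Z_t$ for all $t\in\Z$ by $Z_t=s_tZ_{t-1}$.
Every $Z_t$ is uniform and independent of the choices.
The transition operator of $\{Z_t\}$ preserves $U^k$-invariant functions and acts on them as $A$. Therefore $Y_t=U^kZ_t$ is the stationary walk on the graph.

Let $J_0=0$, and let $J_t-J_{t-1}$ be $1$, $-1$ or $0$ according to whether we chose $\sigma$, $\sigma^{-1}$ or a pause.
Thus $J$ is a lazy simple random walk on $\Z$.
By~\eqref{eq:conj}, the point $W_t=\sigma^{-J_t}Z_t$ moves only at pauses with heads, and then it is multiplied by $h^{(j)}$ with $j=J_t\bmod k$. We call $J_t\bmod k$ the \emph{direction} of a pause at time $t$.

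Fix $\ell$ and mean-zero $f_1,\ldots,f_\ell$, and put $a_i=\|f_i\|_2$.
Let $w$ be the least power of $2$ with $w\geq\ell^{1/24}$.
Call $i$ \emph{good} if there is a set $K$ of $k_0$ directions, each of which has at least $w$ pauses in $(i-\ell,i]$ and at least $w$ pauses in $(i,i+\ell]$. This depends only on $J$.

\paragraph*{Good times.}
Condition on $J$ throughout this step, and suppose that $i$ is good. We show that
\begin{equation}\label{eq:good}
\big\|\E[f_i(Y_i)\mid Z_{i-\ell},Z_{i+\ell}]\big\|_2\leq\frac C\ell\,a_i.
\end{equation}
We can generate the walk on $[i-\ell,i+\ell]$ from three independent inputs: the point $z=W_{i-\ell}$, stacks $\bh$, and the coins. Each head in direction $j$ uses the next element of stack $j$.
Let $F(z,\bh)=f_i(U^k\sigma^{J_i}z)$, so that $F\in\cB_0$ and $\|F\|_2=a_i$. Different directions commute, and hence
\[
f_i(Y_i)=\Big(\prod_j\theta_j^{c_j}F\Big)(z,\bh),
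\]
where $c_j$ is the number of heads in direction $j$ during $(i-\ell,i]$.

For each $j\in K$, match $w$ pauses of direction $j$ in $(i-\ell,i]$ with $w$ such pauses in $(i,i+\ell]$.
Reveal $z$, $\bh$, the unmatched coins, and the number of heads in each matched pair.
This fixes the total number of heads in each direction, so it determines $Z_{i-\ell}$ and $Z_{i+\ell}$.
Let $m_j$ be the number of pairs in direction $j$ with exactly one head.
In these pairs, the heads come first or second independently and with equal probability.
So the conditional expectation of $f_i(Y_i)$ given the revealed data is
\[
\Big(\prod_j\theta_j^{c'_j}\prod_{j\in K}\Big(\frac{\Id+\theta_j}2\Big)^{m_j}F\Big)(z,\bh),
\]
where the $c'_j\geq0$ and the $m_j$ are functions of the coins, and so are independent of $(z,\bh)$.
For fixed $c'_j$ and $m_j$, Lemma~\ref{lem:key} bounds the $L_2$ norm by $C(1+\min_jm_j)^{-24}a_i$.
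Each $m_j$ has law $\mathrm{Bin}(w,1/2)$, so $\Pr[\min_jm_j<w/4]\leq k_0e^{-w/8}$.
The overall $L_2$ norm is thus at most $Cw^{-24}a_i\leq Ca_i/\ell$, and~\eqref{eq:good} follows from Jensen's inequality.

\paragraph*{Reduction to the remaining times.}
Given $J$, the process $\{Z_t\}$ is Markov with uniform marginals, and $[i-\ell,i+\ell]\subseteq[-\ell,2\ell]$ for $1\leq i\leq\ell$.
Thus, given $J$, the vector $\E[f_i(Y_i)\mid J,Z_{-\ell},Z_{2\ell}]$ has $L_2$ norm at most $Ca_i/\ell$ if $i$ is good, and at most $a_i$ in any case.
The triangle inequality and Jensen's inequality give
\begin{equation}\label{eq:split}
\big\|\E[S_{[\ell]}\mid Y_{-\ell},Y_{2\ell}]\big\|_2\leq\frac C\ell\sum_{i=1}^\ell a_i+\Big\|\sum_{i=1}^\ell a_i\mathbf 1_{\{i\text{ is not good}\}}\Big\|_2.
\end{equation}

\paragraph*{Times that are not good.}
Let $d=w^2$, so that $d\leq4\ell^{1/12}$.
For fixed $i$, the forward walk $(J_{i+t}-J_i)_{t\geq0}$ and the backward walk $(J_{i-t}-J_i)_{t\geq0}$ are independent lazy simple random walks.
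Call $s\in\{0,\ldots,w-1\}$ \emph{rich} if each of them pauses at least $w$ times at $sw$ between its first visit to $sw$ and its first visit to $(s+1)w$.
From $sw$, a walk pauses with probability $1/2$, and it leaves and reaches $(s+1)w$ before returning with probability $1/(4w)$. Otherwise it leaves and returns.
By the strong Markov property, the values of $s$ are therefore rich independently, each with probability $(1+\frac1{2w})^{-2w}\geq1/e$.

Let $O_i$ be the event that at least one of the following occurs:
\begin{itemize}
\item there are no $k_0$ consecutive rich values;
\item the same is true after reflecting both walks about $0$;
\item one of the two walks stays in $(-d,d)$ for its first $\ell$ steps.
\end{itemize}
For a universal $c>0$,
\begin{equation}\label{eq:O}
\Pr[O_i]\leq2(1-e^{-k_0})^{\lfloor w/k_0\rfloor}+4e^{-c\ell/d^2}\leq C\ell^{-2}.
\end{equation}
Let $\cE_i^+$ be the event that the forward walk misses at least one of the points $d$ and $-d$ during its first $\ell$ steps. Define $\cE_i^-$ in the same way for the backward walk, and put $\cE_i=\cE_i^+\cap\cE_i^-$.

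Outside $O_i\cup\cE_i$, one walk visits both $d$ and $-d$ within $\ell$ steps and the other visits at least one of them. By symmetry, suppose both visit $d$.
Then $k_0$ consecutive rich values give $k_0$ sites $J_i+sw$, each with at least $w$ pauses in $(i-\ell,i]$ and in $(i,i+\ell]$.
These sites are distinct modulo $k$, since $w$ is coprime to $k$ and $k\geq k_0$. Hence $i$ is good outside $O_i\cup\cE_i$.

By the reflection principle, a lazy simple random walk misses at least one of $\pm d$ during its first $t$ steps with probability at most $Cd/\sqrt{t+1}$.
Let $1\leq i\leq i'\leq\ell$. On $\cE_i\cap\cE_{i'}$, the events $\cE_i^-$ and $\cE_{i'}^+$ occur, and the forward walk from $i$ misses at least one of $\pm d$ during its first $i'-i$ steps.
These three events depend on disjoint sets of increments of $J$, so
\[
\Pr[\cE_i\cap\cE_{i'}]\leq\frac{Cd^3}{\ell\sqrt{1+|i-i'|}}.
\]
The symmetric matrix of these probabilities has row sums at most $Cd^3\ell^{-1/2}\leq C\ell^{-1/4}$, and the same bound holds for its operator norm. Consequently
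\[
\Big\|\sum_ia_i\mathbf 1_{\cE_i}\Big\|_2\leq C\ell^{-1/8}\Big(\sum_ia_i^2\Big)^{1/2}.
\]
By~\eqref{eq:O}, $\|\sum_ia_i\mathbf 1_{O_i}\|_2\leq\frac C\ell\sum_ia_i$.
Substituting both bounds in~\eqref{eq:split} and using $\sum_ia_i\leq\sqrt\ell\,(\sum_ia_i^2)^{1/2}$ proves the proposition, and with it Theorem~\ref{thm:main}.
\end{proof}

\subsection{From expectations to tails}

The following lemma holds in every normed space and does not need reversibility. Its proof applies the transfer operator method of Gillman~\cite{G98} and Lezaud~\cite{L98} to blocks, with an induction on the block length.

\begin{lemma}\label{lem:tail}
Let $\{Y_i\}$ be a stationary finite Markov chain with $\lambda<1$, and let $f_1,\ldots,f_n$ take values in the unit ball of a normed space.
Suppose that $M\geq(1-\lambda)^{-1/2}$ and that $\E\|S_I\|\leq M\sqrt{|I|}$ for every interval $I\subseteq[n]$. Then, for a universal $c>0$ and all $u\geq0$,
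\[
\Pr\big[\|S_{[n]}\|\geq uM\sqrt n\big]\leq2\exp(-cu^2).
\]
\end{lemma}

\begin{proof}
For $\alpha>0$, let $\Psi(b,\alpha)$ be the maximum of $\E e^{\alpha\|S_I\|}$ over intervals $I\subseteq[n]$ of length at most $b$. We first show that for positive integers $m$, $b$ and $g$,
\begin{equation}\label{eq:blocks}
\Psi(mb,\alpha)\leq\Big(e^{2\alpha g}\big(\Psi(b,\alpha)+2\lambda^ge^{\alpha b}\big)\Big)^m.
\end{equation}
Cut an interval into at most $m$ pieces of length at most $b$. Delete $g$ indices from both ends of each piece, discarding any piece that is used up. This changes the norm of the sum by at most $2gm$.
To each remaining piece $[x,y]$ associate the operator
\[
(L\phi)(v)=\E\big[e^{\alpha\|S_{[x,y]}\|}\phi(Y_y)\mid Y_x=v\big]
\]
on $L_2(\mu)$. It has norm at most $e^{\alpha b}$, and $\|E_\mu LE_\mu\|\leq\Psi(b,\alpha)$.
Since $\|A^g-E_\mu\|\leq\lambda^g$, we get $\|A^gLA^g\|\leq\Psi(b,\alpha)+2\lambda^ge^{\alpha b}$.
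Consecutive pieces are more than $2g$ apart. So the expected product of the weights $e^{\alpha\|S_{[x,y]}\|}$ is the inner product of $\mathbf 1$ with its image under a product of the operators $A^gLA^g$ and powers of $A$. This proves~\eqref{eq:blocks}.

Take $g=\lceil(\alpha b+10)M^2\rceil$. Then $\lambda^ge^{\alpha b}\leq e^{-10}$ and $g\leq(\alpha b+11)M^2$, so
\begin{equation}\label{eq:rec}
\log\Psi(mb,\alpha)\leq m\big(\Psi(b,\alpha)-1+2e^{-10}+2M^2\alpha^2b+22M^2\alpha\big).
\end{equation}

Let $\kappa=10^{-4}$ and $\alpha_b=\kappa/(M\sqrt b)$. We prove by induction that $\Psi(b,\alpha_b)\leq2$ for $b=1,100,100^2,\ldots$.
If $b\leq M^2$, which includes $b=1$, this holds because $\alpha_bb\leq\kappa$.
Suppose it holds for $b$, and that $100b>M^2$.
For $|I|\leq b$, the variable $\eta=\alpha_b\|S_I\|$ satisfies $\E\eta\leq\kappa$ and $\E e^\eta\leq2$. Hence $\E\eta^2\leq(\E\eta\cdot\E\eta^3)^{1/2}\leq\sqrt{12\kappa}$, and
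\[
\E e^{\eta/10}-1\leq\frac\kappa{10}+\frac{\sqrt{12\kappa}}{200}+\frac2{1000}<0.0022.
\]
Apply~\eqref{eq:rec} with $m=100$ and $\alpha=\alpha_{100b}=\alpha_b/10$. Here $M^2\alpha\leq\kappa$ and $M^2\alpha^2b\leq\kappa^2$, so
\[
\log\Psi(100b,\alpha_{100b})\leq100\,(0.0022+2e^{-10}+2\kappa^2+22\kappa)<\log2.
\]
This completes the induction.

If $b$ is a power of $100$ in $[M^2,n]$, then~\eqref{eq:rec} with $m=\lceil n/b\rceil$ gives $\log\Psi(n,\alpha_b)\leq3n/b$. With $x=\sqrt{n/b}$, Markov's inequality yields
\[
\Pr\big[\|S_{[n]}\|\geq uM\sqrt n\big]\leq\exp(3x^2-\kappa ux).
\]
For $60/\kappa\leq u\leq\sqrt n/M$, there is such a $b$ between $36n/(\kappa u)^2$ and $3600n/(\kappa u)^2$.
Then $\kappa u/60\leq x\leq\kappa u/6$, and the probability is at most $\exp(-\kappa^2u^2/120)$.
For $u>\sqrt n/M$ the probability is $0$. For $u<60/\kappa$ the lemma is trivial if $c$ is small enough.
\end{proof}

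\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By Theorem~\ref{thm:main}, Lemma~\ref{lem:tail} applies with $M=\max\{C(2,T),(1-\lambda_0)^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Use the graph $G_{Nn}$, and let $U_i=\psi(Y_i)$ for a map $\psi:V\to[N]$ whose fibers differ in size by at most one.
The mean of $f_i\circ\psi$ has norm at most $N/|V|\leq1/n$.
Centering these functions therefore changes the sum by at most $1$ and leaves them bounded by $2$. Theorem~\ref{thm:tail} gives the tail bound $2\exp(-c'(T)u^2)$.
There are $|V|D^{n-1}$ equally likely choices of a starting vertex and edge labels.
Select one by reducing a uniform $\lceil\log_2(|V|D^{n-1})\rceil$-bit integer modulo this number. This at most doubles the probability of any event.
\end{proof}

\subsection{Necessity of the type assumption}\label{sec:converse}

Fix one of the graphs $G_N$ with $N\geq2$, and an injective mean-zero function $\phi:V\to[-1,1]$.
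Given $x_1,\ldots,x_n\in X$, take $f_{2i}=\phi\,x_i$ and $f_{2i-1}=0$.
Let $(Y'_{2i})$ be a conditionally independent copy of $(Y_{2i})$ given the states at odd times.
Given those states, the differences $\delta_i=\phi(Y_{2i})-\phi(Y'_{2i})$ are independent and symmetric.
Also $\delta=\E|\delta_i|$ is positive, since the graph is connected and has a loop at every vertex. By Jensen's inequality,
\[
\delta\,\E\Big\|\sum_i\eps_ix_i\Big\|\leq\E\Big\|\sum_i\eps_i|\delta_i|x_i\Big\|=\E\Big\|\sum_i\delta_ix_i\Big\|\leq2\,\E\|S_{[2n]}\|.
\]
With Kahane's inequality, this shows that the conclusion of Theorem~\ref{thm:main} forces $X$ to have type $p$.
The conclusion of Theorem~\ref{thm:tail} forces $\E\|\sum_i\eps_ix_i\|=O(\sqrt n)$ for unit vectors, and hence type $2$~\cite{J78}.

\subsection{A sharper version of Theorem~\ref{thm:tail}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\widetilde Y_i=Y_{ti+\lfloor t/2\rfloor}$, let $\cH$ be generated by all the $\widetilde Y_i$, and put $g_i=\E[f_i(Y_{ti})\mid\cH]$.
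Given $\cH$, the vectors $f_i(Y_{ti})$ are independent. By Theorem~\ref{thm:ind},
\[
\Pr\Big[\Big\|\sum_{i=1}^n\big(f_i(Y_{ti})-g_i\big)\Big\|\geq(2T+u/3)\sqrt n\Big]\leq\exp(-u^2/18).
\]

By Proposition~\ref{prop:beta}, there is $j\geq0$ depending only on $T$ with $12T\sum_{m\geq j}\beta(2^m)\leq1$. Set $t_0=2^{j+2}$.
If $t\geq t_0$, then $\cH\subseteq\cG_I$ for every dyadic interval $I$ of length $2^j$ that contains a multiple of $t$.
For any set $\mathcal I\subseteq[n]$, form $R^{(j)}$ from the sum $\sum_{i\in\mathcal I}f_i(Y_{ti})$. Lemma~\ref{lem:bridge} gives
\[
\Big\|\sum_{i\in\mathcal I}g_i\Big\|_2=\big\|\E[R^{(j)}\mid\cH]\big\|_2\leq\sqrt{|\mathcal I|}.
\]
Each $g_i$ has norm at most $1$ and is a function of the pair $(\widetilde Y_{i-1},\widetilde Y_i)$.
The pairs with $i$ even form a stationary Markov chain with $\lambda\leq\lambda_0^t\leq\lambda_0$, and so do those with $i$ odd.
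Apply Lemma~\ref{lem:tail} to both chains with the universal constant $M=(1-\lambda_0)^{-1/2}$.
Each of the two sums of the $g_i$ has norm at least $u\sqrt n/3$ with probability at most $2\exp(-cu^2)$, for a universal $c>0$. A union bound finishes the proof.
\end{proof}

\end{document}
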